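# Double fans and the Slater conundrum: the block patterns that admit strong duality under a two-sided Slater condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In a countably infinite linear program (CILP), an interior point may close the duality gap only with the help of singular functionals. The dual written with the ordinary transpose can then retain a gap. This is the Slater conundrum. Ghate proposed to avoid it by choosing primal and dual sequence spaces on which the transpose is the adjoint. We determine the block sparsity patterns for which interior points on both sides always permit such a choice with no gap.

We consider CILPs in inequality form whose primal and dual both have interior points in weighted $l_\infty$ norms, with absolutely convergent series at these points. A *double fan* in the graph of nonzero matrix entries is an infinite path to which one constraint and one variable are each joined by infinitely many disjoint paths. If there is no double fan, we construct sequence spaces on which the transpose is the adjoint and the duality gap is zero. No compactness or continuity is assumed, and rows and columns may have infinitely many nonzero entries. Conversely, every block pattern containing a double fan carries such a program, with blocks of size at most two, whose gap survives every choice of spaces. For an arbitrary matrix, under the same interior point condition, a gap between the unrestricted programs forces a double fan of quantitatively large entries. We apply the results to multistage stochastic programs.

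## 1 Introduction

A countably infinite linear program has countably many variables and constraints. Such programs model infinite-horizon planning, Markov decision processes, and stochastic programs with countably many scenarios. In these applications one wants a dual with one price per constraint and with constraints given by the transposed matrix. Both weak and strong duality can fail for this dual [1].

### 1.1 Interior points and the choice of sequence spaces

The usual remedy for a duality gap is an interior point. Martin, Ryan and Stern [16] showed that, in a broad class of ordered spaces, interior points bring with them singular dual functionals, which are not sequences of prices. They called this the Slater conundrum.

Ghate [7] responded by treating the variable spaces as something to be chosen. He required that the objective series converge, that the row and column series converge, and that the transpose act as the adjoint. Weak duality follows immediately. The question behind his paper is whether spaces with these properties can also have a zero gap. He proved that the gap vanishes if the constraint series are continuous on suitable sets and optimal solutions of finite truncations accumulate in those sets. This leaves open what an interior point condition can achieve by itself.

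### 1.2 Limitations of existing conditions

The planning horizon results of Romeijn, Smith and Bean [21] and Romeijn and Smith [20] assume staircase matrices and transversality conditions. Rademacher, Toriello and Vielma [17] use truncations for packing and covering programs. Basu, Martin and Ryan [2] characterize a zero gap when there are finitely many variables. Recent work obtains a zero gap under Slater-type conditions by modifying the dual or relaxing the primal [4, 9], or studies conic programs in spaces fixed in advance [12]. These results do not identify the matrices for which a good pair of sequence spaces exists.

The closest characterization by a forbidden configuration that we know is due to Holzman [10], building on Hanneke, Livni and Moran [8]. It says that all subgames of a win–lose game have a value exactly when none is the game of naming the larger number. That theorem concerns $0/1$ payoffs, for which weak duality is automatic and no spaces need to be chosen.

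### 1.3 Our contributions

We assume that the primal and the dual both have interior points, in the sense of S1–S2 below. A point on one side is insufficient even for semi-infinite programs [7, Example 3.1]. Call a program *unrestricted* if it admits every sequence for which its series converge absolutely. Theorem 4.3 sorts all countable block patterns into three classes.

1. If the pattern has no infinite path, the unrestricted programs always have equal values.
2. If it has an infinite path but no double fan, unrestricted weak duality can fail. However, there are always spaces on which the transpose is the adjoint and the gap is zero.
3. If it has a double fan, then for some data no choice of spaces closes the gap.

In particular, under S1–S2 and without a double fan, weak duality for the unrestricted programs implies strong duality. Theorem 5.1 gives a quantitative version for dense matrices.

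Here strong duality means equality of values; we do not claim attainment. Equality constraints are excluded by the interior point condition. We require the interchange of iterated sums used in [7], but not the absolute convergence of the double series from which it is derived there. In the second class, the common value on our spaces can differ from the unrestricted values. In the third, our counterexample may use blocks of size two.

The proof passes finite-dimensional convex sets along a tree and uses the determinacy of an infinite game. Dividing the ends of a graph between a primal and a dual object is an idea of Diestel and Pott [6]. Bowler and Carmesin [3] analyzed such divisions through games on trees in order to construct infinite matroids, and our game is modeled on theirs. Our use of finite approximations to extract a closed set of plays is in the spirit of Martin [15] and Shmaya [22]. The main analytic step is Lemma 3.4, which dualizes infinitely many subproblems linked by both variables and constraints.

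## 2 Problem formulation, sequence spaces, weak duality

Let $I$ and $J$ be disjoint nonempty subsets of $\{1,2,\dots\}$, indexing *constraints* and *variables*. Elements of $N=I\cup J$ are *nodes*. The letters $i$ and $j$ always denote elements of $I$ and $J$. Given real data $A=(a_{ij})$, $b$, $c$, consider

$$(P)\qquad V(P)=\inf\{c\cdot x:\ Ax\ge b,\ x\ge0,\ x\in X\},$$
$$(D)\qquad V(D)=\sup\{b\cdot y:\ A^Ty\le c,\ y\ge0,\ y\in Y\}.$$

Let $X_0$ consist of all $x$ for which $c\cdot x$ and every $(Ax)_i$ converge absolutely. Define $Y_0$ likewise. The unrestricted values, obtained on these spaces, are $V_0(P)$ and $V_0(D)$. For subspaces $X\subseteq X_0$ and $Y\subseteq Y_0$,

$$V_0(P)\le V(P),\qquad V(D)\le V_0(D).\tag{1}$$

Following the terminology of [7], we call $(X,Y)$ a *natural pair* if

$$\sum_i y_i(Ax)_i=\sum_j x_j(A^Ty)_j\qquad(x\in X,\ y\in Y),\tag{2}$$

with both outer series absolutely convergent. For a natural pair, $V(D)\le V(P)$.

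A *Slater pair* consists of strictly positive sequences $\bar x,\bar y$ such that

**S1.** the sums $\sum_j|c_j|\bar x_j$, $\sum_i|b_i|\bar y_i$ and $\sum_{i,j}|a_{ij}|\bar x_j\bar y_i$ are finite; and

**S2.** for some $\delta\in(0,1)$ and all $i,j$,
$$(A\bar x)_i-b_i>\delta\sum_j|a_{ij}|\bar x_j,\qquad c_j-(A^T\bar y)_j>\delta\sum_i|a_{ij}|\bar y_i .$$

Thus $\bar x$ and $\bar y$ remain strictly feasible when each coordinate changes by a fraction at most $\delta$. Fix a Slater pair for the rest of this section and the next.

Define $p(x),d(y)\in\mathbb R^N$ by
$$p_j(x)=x_j,\quad p_i(x)=(Ax)_i-b_i,\qquad d_j(y)=c_j-(A^Ty)_j,\quad d_i(y)=y_i.$$
When these vectors are nonnegative, $\Gamma(x,y)=\sum_{t\in N}p_t(x)d_t(y)$ measures the violation of complementary slackness. Write $\bar p=p(\bar x)$ and $\bar d=d(\bar y)$. By S1,
$$\gamma:=\Gamma(\bar x,\bar y)=c\cdot\bar x-b\cdot\bar y<\infty .$$
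With $\kappa_j=\delta\bar x_j$ and $\kappa_i=\delta\bar y_i$, S2 gives

$$\sum_j|a_{ij}|\kappa_j\le\bar p_i,\qquad\sum_i|a_{ij}|\kappa_i\le\bar d_j.\tag{3}$$

Replacing $(A,b,c)$ by $(-A^T,-c,-b)$ exchanges the two programs, $I$ with $J$, and $p$ with $d$. We mark the dual version of an object with a prime.

Let $F$ be the set of $x$ whose row series converge absolutely and which satisfy $p(x)\ge0$ and $\Gamma(x,\bar y)<\infty$. Let $F'$ be its dual version.

**Lemma 2.1.** *If $x\in F$, then $x\in X_0$ and $\sum_{i,j}|a_{ij}|x_j\bar y_i<\infty$. The dual statement holds for $y\in F'$, and*
$$c\cdot x-b\cdot y=\Gamma(x,\bar y)+\Gamma(\bar x,y)-\gamma.\tag{4}$$

*Proof.* By (3), $\sum_i|a_{ij}|\bar y_i\le\bar d_j/\delta$, and hence $|c_j|\le(1+1/\delta)\bar d_j$. Multiplying by $x_j$ and summing proves the first claim. Interchanging absolutely convergent sums gives $\Gamma(x,\bar y)=c\cdot x-b\cdot\bar y$. Add the dual identity to obtain (4). ∎

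Let $G(A)$ be the graph on $N$ with an edge $ij$ whenever $a_{ij}\ne0$. An *elimination tree* is a rooted tree $T$ on $N$ such that, of any two nodes adjacent in $G(A)$, one is an ancestor of the other. A node may have infinitely many children. We construct a suitable tree in Section 4.

Let $o$ be the root. Let $C_t$ consist of $t$ and its descendants, and let $\partial t$ be the set of nodes outside $C_t$ with a neighbor in $C_t$. The set $\partial t$ consists of proper ancestors of $t$, so it is finite. If $s$ is a child of $t$, then $\partial s\subseteq\partial t\cup\{t\}$.

A *branch* is an infinite path in $T$ starting at $o$. A node $v$ *dominates* a branch if it lies on the branch and $v\in\partial t$ for every later node $t$ of the branch. It suffices to check this for all sufficiently late $t$. Let $\Psi$ be the set of branches dominated by some constraint. In the product topology on branches, $\Psi$ is a countable union of closed sets.

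A sequence indexed by $I$ or $J$ *vanishes near* a branch if its coordinates in $C_t$ are zero for some $t$ on the branch. Put
$$F_T=\{x\in F:\ x-\bar x\text{ vanishes near every branch in }\Psi\},$$
$$F'_T=\{y\in F':\ y-\bar y\text{ vanishes near every branch not in }\Psi\}.$$
Our spaces are the linear spans $X_T$ of $F_T$ and $Y_T$ of $F'_T$. They contain $\bar x$ and $\bar y$. They also contain all finitely supported sequences, because by (3) a single coordinate $t$ can be increased by $\kappa_t$.

**Lemma 2.2.** *Suppose that all series in $Ah$ and $A^Tk$ converge absolutely. Put $e_i=k_i(Ah)_i$ and $e_j=-h_j(A^Tk)_j$. Suppose that the negative parts of the $e_t$ are summable, and that near each branch at least one of $h,k$ vanishes. Then $\sum_te_t$ converges absolutely to zero.*

*Proof.* Send a flow $a_{ij}h_jk_i$ from $j$ to $i$. The flows at each node are absolutely summable, and $e_t$ is the net inflow at $t$. Let $O_t$ be the net flow out of $C_t$, which is well defined because $\partial t$ is finite. Summing over the children $s$ of $t$ gives $\sum_sO_s=O_t+e_t$. This sum converges absolutely, since every edge involved meets $\partial t\cup\{t\}$. Thus
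$$\Delta_t:=O_t+\sum_{v\in C_t}e_v\in(-\infty,\infty]$$
satisfies $\Delta_t=\sum_s\Delta_s$.

If $h$ or $k$ is zero on $C_t$, then no edge inside $C_t$ carries flow, so $\Delta_t=0$. If $\Delta_o\ne0$, we could repeatedly choose a child with $\Delta\neq0$. This would give a branch near which neither sequence vanishes. Hence $\sum_te_t=\Delta_o=0$. Since the negative parts are summable, so are the positive parts. ∎

**Theorem 2.3. Weak Duality:** *The pair $(X_T,Y_T)$ is natural. Moreover, $c\cdot x-b\cdot y=\Gamma(x,y)$ for all $x\in F_T$ and $y\in F'_T$.*

*Proof.* For such $x,y$, take $h=x-\bar x$ and $k=y-\bar y$. Then
$$e_t=(p_t(x)-\bar p_t)(d_t(y)-\bar d_t)\ge-p_t(x)\bar d_t-\bar p_td_t(y).$$
Lemma 2.2 therefore gives (2) for $(h,k)$. Lemma 2.1 gives it for $(x,\bar y)$, $(\bar x,y)$ and $(\bar x,\bar y)$. By bilinearity it holds for $(x,y)$, and then on the spans. The last claim follows by expanding $\Gamma$ and using (2). ∎

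## 3 Strong duality

We begin with an example in which a Slater pair is not enough.

**Example 3.1.** A stock of at most two units must supply total withdrawals of at least one unit. A reserve $w$, bought once, must keep stock plus reserve at two or more forever. With nonnegative variables and $n=1,2,\dots$, the programs are
$$\inf\ w+\sum_nz_n:\quad -x_1\ge-2,\quad x_n-x_{n+1}-z_n\ge0,\quad x_n+w\ge2,\quad\sum_nz_n\ge1,$$
$$\sup\ r+2\sum_nq_n-2y_0:\quad y_n+q_n\le y_{n-1},\quad r\le1+y_n,\quad\sum_nq_n\le1 .$$
In the primal, $\lim x_n\le1$, so $w\ge1$ and the cost is at least $2$. In the dual, let $y_\infty=\lim y_n$. Then $\sum q_n\le y_0-y_\infty$ and $r\le1+y_\infty$, so the objective is at most $1$. By (1), no choice of spaces helps. This is the simplest instance of the construction in Theorem 4.3, where we exhibit a Slater pair.

In this example, one constraint and one variable both reach infinitely far in the same direction. We now exclude that situation.

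**Theorem 3.2. Strong Duality:** *Suppose that there is a Slater pair, and that no branch of the elimination tree $T$ is dominated by both a constraint and a variable. Then $V(P)=V(D)$ on $(X_T,Y_T)$. Moreover, there are $x\in F_T$ and $y\in F'_T$ with $\Gamma(x,y)$ arbitrarily small.*

The proof occupies the rest of this section. Standard facts about convex functions in finite dimensions are taken from [18].

### 3.1 Labels and their composition

Put $\gamma_t=\sum_{v\in C_t}\bar p_v\bar d_v$. A *label* at $t$ is a pair $(\xi,\beta)\in\mathbb R^{\partial t}\times\mathbb R$. It describes a perturbation $h=x-\bar x$ at the boundary of $C_t$:

- $\xi_j$ stands for $h_j$;
- $\xi_i$ stands for $\sum_{j\in C_t}a_{ij}h_j$;
- $\beta$ is a budget for $\sum_{v\in C_t}\bar d_vp_v(x)$.

A label at $o$ is just a number.

Write $\|\xi\|=\max_j|\xi_j|/\kappa_j$, where only variable coordinates are used and an empty maximum is zero. Define
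$$K_t=\{(\xi,\beta):\ \xi_i=0\text{ for all }i\in\partial t,\ \ \|\xi\|\le1,\ \ \beta\ge(1+\|\xi\|)\gamma_t\},$$
$$L_t=\Big\{(\xi,\beta):\ \beta\ge0,\ \ \sum_{i\in\partial t}\kappa_i|\xi_i|\le\beta+\gamma_t\Big\}.$$
Then $K_t\subseteq L_t$. The sets $K'_t,L'_t$ of dual labels are obtained by exchanging $I$ and $J$. For a set $Z$ of labels at $t$, put
$$Z^\circ=\{(\xi',\beta'):\ \langle\xi,\xi'\rangle+\gamma_t\le\beta+\beta'\text{ for all }(\xi,\beta)\in Z\}.$$
Maximizing over $K_t$ gives $K_t^\circ=L'_t$, and dually $(K'_t)^\circ=L_t$. Since $K'_t$ is the epigraph of a closed proper convex function, biconjugation gives $L_t^\circ=K'_t$.

Let $s$ range over the children of $t$. Labels $(\xi^s,\beta^s)\in L_s$ with $\sum_s\beta^s<\infty$ *merge* to $\zeta\in\mathbb R^{\partial t\cup\{t\}}$ if
$$\xi^s_j=\zeta_j\quad(j\in\partial s),\qquad\zeta_i=\sum_{s:\,i\in\partial s}\xi^s_i\quad(i\in\partial t\cup\{t\}).$$
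These series converge absolutely by the definition of $L_s$.

Define an invertible linear map $M_t:\zeta\mapsto(\xi,u)\in\mathbb R^{\partial t}\times\mathbb R$ by
$$\begin{aligned}
t\in J:&\quad \xi_j=\zeta_j,\quad \xi_i=\zeta_i+a_{it}\zeta_t,\quad u=\zeta_t;\\
t\in I:&\quad \xi=\zeta|_{\partial t},\quad u=\zeta_t+\sum_{j\in\partial t}a_{tj}\zeta_j .
\end{aligned}$$
A label $(\xi,\beta)$ is *composed* from the labels $(\xi^s,\beta^s)$ if they merge to some $\zeta$ with

$$M_t\zeta=(\xi,u),\qquad\bar p_t+u\ge0,\qquad\beta\ge\bar d_t(\bar p_t+u)+\sum_s\beta^s.\tag{5}$$

Dual composition is defined by symmetry. Thus constraint coordinates are shared, variable coordinates are added, $\bar p$ and $\bar d$ are exchanged, and $M'_t$ is given by
$$\begin{aligned}
t\in I:&\quad \xi'_i=\zeta'_i,\quad \xi'_j=\zeta'_j-a_{tj}\zeta'_t,\quad u'=\zeta'_t;\\
t\in J:&\quad \xi'=\zeta'|_{\partial t},\quad u'=\zeta'_t-\sum_{i\in\partial t}a_{it}\zeta'_i .
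\end{aligned}$$
Direct expansion shows that
$$\langle M_t\zeta,M'_t\zeta'\rangle=\langle\zeta,\zeta'\rangle.\tag{6}$$

**Lemma 3.3.** *(a) Every label in $K_t$ is composed from labels in the sets $K_s$, with $u=0$ if $t\in J$. (b) Every composed label lies in $L_t$.*

*Proof.* For (a), extend $\xi$ to $\zeta$ by $\zeta_t=0$. Take $\xi^s=\zeta|_{\partial s}$ and $\beta^s=(1+\|\xi\|)\gamma_s$. If $t\in J$, then $u=0$. If $t\in I$, then $|u|\le\|\xi\|\bar p_t$ by (3). In both cases (5) holds.

For (b), note that $\beta\geq 0$ and $\sum_{i\in\partial t}\kappa_i|\zeta_i|\le\sum_s(\beta^s+\gamma_s)$. If $t\in J$, passing from $\zeta$ to $\xi$ adds at most
$$\bar d_t|u|\le\bar d_t(\bar p_t+u)+\bar d_t\bar p_t,$$
again by (3). Now use (5). ∎

### 3.2 Duality at one node

**Lemma 3.4.** *For each child $s$ of $t$, let $Z_s$ be convex with $K_s\subseteq Z_s\subseteq L_s$. Let $Z$ be the set of labels composed from labels in these sets. Then every $(\xi',\beta')\in Z^\circ$ is a limit of dual labels composed from labels in the sets $Z_s^\circ$.*

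*Proof.* Note that $Z_s^\circ\subseteq L'_s$, as dual composition requires. Put $\gamma^-=\sum_s\gamma_s$.

*Step 1: a multiplier at $t$.* Let $f(\zeta)$ be the infimum of $\sum_s\beta^s$ over families from the sets $Z_s$ that merge to $\zeta$. This function is convex and nonnegative, and $f(0)\le\gamma^-$. Writing $(\xi,u)=M_t\zeta$, our hypothesis says that
$$f(\zeta)+\bar d_t(\bar p_t+u)-\langle\xi,\xi'\rangle+\beta'-\gamma_t\ge0\quad\text{whenever }\bar p_t+u\ge0 .$$
The single constraint is strict at $\zeta=0\in\operatorname{dom}f$. By the Lagrange multiplier theorem [13, §8.3], there is $\mu\ge0$ such that the left side is at least $\mu(\bar p_t+u)$ for every $\zeta$. Set
$$u'=\mu-\bar d_t,\qquad\zeta'=(M'_t)^{-1}(\xi',u'),\qquad m=\beta'-\gamma^--\bar p_t\mu .$$
By (6), $\langle\zeta,\zeta'\rangle-f(\zeta)\le m$ for all $\zeta$.

Let $\lambda$ and $k$ be the variable and constraint parts of $\zeta'$. Let $h$ range over vectors indexed by the variables in $\partial t\cup\{t\}$. For a label at $s$, write $\langle k,\xi\rangle=\sum_{i\in\partial s}k_i\xi_i$. We have shown that
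$$\sum_s\big(\beta^s-\langle k,\xi^s\rangle\big)\ge\langle\lambda,h\rangle-m\tag{7}$$
whenever $(\xi^s,\beta^s)\in Z_s$, the variable coordinates of each $\xi^s$ agree with $h$, and $\sum_s\beta^s<\infty$.

*Step 2: separating the children.* For $0<\theta\le1$, define convex functions
$$\varphi^\theta_s(h)=\inf\{\beta-\theta\langle k,\xi\rangle:\ (\xi,\beta)\in Z_s,\ \xi_j=h_j\text{ for }j\in\partial s\}.$$
Since $K_s\subseteq Z_s$, we have $\varphi^\theta_s(h)\le2\gamma_s$ for $\|h\|\le1$. Since $\beta\ge0$, we also have $\varphi_s^\theta\ge\theta\varphi^1_s$.

Apply (7) with $h=0$, using the label $(0,\gamma_s)$ for all but finitely many $s$. Every finite sum of the numbers $\varphi^1_s(0)$ is then at least $-m-\gamma^-$. It follows that $\sum_s|\varphi^\theta_s(0)|<\infty$ for each $\theta$.

Each $\varphi_s^\theta$ is thus finite at $0$ and bounded above near $0$. So it is proper and has a subgradient $\lambda^{s,\theta}$ at $0$. For $\|h\|\le1$,
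$$\langle\lambda^{s,\theta},h\rangle\le2\gamma_s-\varphi^\theta_s(0),$$
so these subgradients are absolutely summable in $s$. Consequently, for each fixed $h$, the negative parts of the numbers $\varphi^\theta_s(h)$ are summable.

Fix $\theta<1$ and write $\varphi_s=\varphi^\theta_s$. We claim that
$$\sum_s\varphi_s(h)\ge\theta\big(\langle\lambda,h\rangle-m\big)\quad\text{for all }h.\tag{8}$$
Assume that the sum is finite. Choose labels attaining the infima within errors $\eta_s$ of arbitrarily small total. Then
$$(1-\theta)\beta^s\le\varphi_s(h)+\eta_s-\theta\varphi_s^1(h),$$
so $\sum_s\beta^s<\infty$ and (7) applies. Since
$$\beta^s-\theta\langle k,\xi^s\rangle\ge\theta(\beta^s-\langle k,\xi^s\rangle),$$
inequality (8) follows.

*Step 3: distributing $\theta\lambda$.* Let $g(z)$ be the infimum of $\sum_s\varphi_s^*(\lambda^s)$ over families such that $\sum_s\lambda^s=z$ and $\lambda^s=\lambda^{s,\theta}$ for all but finitely many $s$. We have $\varphi_s^*\ge-\varphi_s(0)$, with equality at $\lambda^{s,\theta}$. Hence $g$ is a proper convex function. Maximizing term by term gives $g^*=\sum_s\varphi_s^{**}$.

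Since $0$ is interior to $\operatorname{dom}\varphi_s$,
$$\varphi_s(\rho h)\le\rho\,\varphi^{**}_s(h)+(1-\rho)\varphi_s(0)\qquad(0<\rho<1).$$
Sum over $s$, apply (8), and let $\rho\to1$. This gives $g^*(h)\ge\theta(\langle\lambda,h\rangle-m)$ for all $h$, that is, $g^{**}(\theta\lambda)\le\theta m$. Now $g^{**}$ is the lower semicontinuous hull of $g$. So for every $\eta>0$ there is a family with
$$\Big|\sum_s\lambda^s-\theta\lambda\Big|\le\eta,\qquad\sum_s\varphi_s^*(\lambda^s)\le\theta m+\eta .$$

*Step 4: dual labels.* The function $\varphi_s$ depends only on coordinates in $\partial s$. Finiteness of $\varphi_s^*(\lambda^s)$ therefore forces $\lambda^s$ to be supported there. By the definition of $\varphi_s$,
$$\big((\lambda^s,\theta k)|_{\partial s},\ \gamma_s+\varphi_s^*(\lambda^s)\big)\in Z_s^\circ .$$
These dual labels merge to $(\sum_s\lambda^s,\theta k)$. Let $(\tilde\xi,\tilde u)$ be the image of this vector under $M'_t$. It tends to $\theta(\xi',u')$ as $\eta\to0$, and
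$$\bar d_t+\theta u'=(1-\theta)\bar d_t+\theta\mu>0 .$$
For small $\eta$, the dual label
$$\big(\tilde\xi,\ \bar p_t(\bar d_t+\tilde u)+\gamma^-+\theta m+\eta\big)$$
is therefore composed from them. It tends to $(\xi',\beta')$ as $\eta\to0$ and then $\theta\to1$. ∎

### 3.3 From labels to feasible solutions

Fix $\varepsilon>0$. Let $\varepsilon_t$ be $\varepsilon2^{-t}$ times the minimum of $1$ and the numbers $\kappa_v,\bar p_v,\bar d_v$ over the proper ancestors $v$ of $t$. Then
$$\sum_t\varepsilon_t\le\varepsilon,\qquad\sum_{t\in C_v\setminus\{v\}}\varepsilon_t\le\varepsilon\min(\kappa_v,\bar p_v,\bar d_v).\tag{9}$$

Let $S\subseteq N$ be closed under taking ancestors. A *scheme on $S$* assigns two labels $\ell_t,\hat\ell_t\in L_t$ to the root and to each child of a member of $S$, subject to three rules:

- $\ell_t$ and $\hat\ell_t$ differ by at most $\varepsilon_t$ in each coordinate;
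- if $t\in S$, then $\hat\ell_t$ is composed from the labels $\ell_s$ of its children;
- if $t\notin S$, then $\hat\ell_t\in K_t$.

The *value* of the scheme is the number $\ell_o$.

**Lemma 3.5.** *Suppose that there is a scheme on $S$ of value $\alpha$, and that no branch contained in $S$ is dominated by a constraint. Then some $x\in F$ has $x-\bar x$ supported in $S$ and satisfies $\Gamma(x,\bar y)\le\alpha+\varepsilon(1+4\gamma)$.*

*Proof.* Use Lemma 3.3(a) to continue the compositions through all nodes outside $S$, with $\ell_t=\hat\ell_t$ at newly labeled nodes. Write $\ell_t=(\xi^t,\beta^t)$, and let $\zeta^t,u_t$ be the data in the composition of $\hat\ell_t$. Put $h_j=u_j$, so that $h$ is supported in $S$.

Sum the budget inequalities in (5) over finite sets closed under taking ancestors. Since budgets are nonnegative, we obtain
$$\sum_t\bar d_t(\bar p_t+u_t)\le\alpha+\varepsilon.\tag{10}$$
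In particular $\sum_j\bar d_j|h_j|<\infty$. As $|a_{ij}|\le\bar d_j/\kappa_i$, every series $(Ah)_i$ converges absolutely.

We next compare the labels with $h$. If $j\in\partial t$, coordinate $j$ is copied along the tree path from $j$ to $t$. It starts at $h_j$ and changes by at most $\varepsilon_v$ at each later node $v$. By (9),
$$|\zeta^t_j-h_j|\le\varepsilon\kappa_j.\tag{11}$$

Now fix a constraint $i$. For $t$ with $i\in\partial t$, put
$$r_t=\Big|\xi^t_i-\sum_{j\in C_t}a_{ij}h_j\Big| .$$
The composition rule gives $r_t\le\varepsilon_t+\sum_sr_s$, summed over children $s$ with $i\in\partial s$. Also $r_t\le\varepsilon_t$ when $t\notin S$. Suppose that $r_t>\sum_{v\in C_t}\varepsilon_v$. Then $t\in S$, and the same inequality holds at one of these children. Repeating this yields a branch in $S$ dominated by $i$, a contradiction. Hence $r_t\le\sum_{v\in C_t}\varepsilon_v$ for all such $t$.

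Apply this bound at the children of $i$, and apply (11) at $t=i$. With (3) and (9), we get
$$|u_i-(Ah)_i|\le\varepsilon\bar p_i+\varepsilon\sum_{j\in\partial i}|a_{ij}|\kappa_j\le2\varepsilon\bar p_i .$$
Set $x=\bar x+h/(1+2\varepsilon)$. For every node $t$,
$$0\le\bar p_t+u_t\le(1+2\varepsilon)p_t(x)\le\bar p_t+u_t+4\varepsilon\bar p_t .$$
The conclusion follows from (10). ∎

Note that a sequence supported in $S$ vanishes near every branch not contained in $S$.

### 3.4 Proof of Theorem 3.2

We use Borel determinacy [14], [11, Theorem 20.5]. It states that one player has a winning strategy in any two-player game of perfect information whose winning set is Borel. The move sets are arbitrary, and plays carry the product of the discrete topologies.

Fix $\alpha\in[0,\gamma]$ and $\varepsilon>0$. We show that at least one of the following holds:
$$\Gamma(x,\bar y)\le\alpha+\varepsilon(1+4\gamma)\quad\text{for some }x\in F_T;\tag{12}$$
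$$\Gamma(\bar x,y)\le\gamma-\alpha+\varepsilon(1+4\gamma)\quad\text{for some }y\in F'_T.\tag{13}$$

*The game.* Let $B_t$ be the bounded set of labels in $L_t$ with $\beta\le\gamma$ and $|\xi_j|\le\gamma/\bar d_j$ for $j\in\partial t$. If a label in $B_t$ is composed from labels $\ell_s$, then $\ell_s\in B_s$. Indeed, budgets are nonnegative, old variable coordinates are copied, and (5) gives $|u|\le\gamma/\bar d_t$. Partition each $B_t$ into finitely many *cells* of diameter at most $\varepsilon_t$.

A position consists of a node $t$ and a cell $E$ of $B_t$. Play starts at $o$ with the cell containing $\alpha$. The players are Builder and Challenger.

- If $E$ meets $K_t$, Builder wins.
- Otherwise Builder names a label in $E$ and labels $\ell_s$ from which it is composed. He loses if he cannot.
- Challenger then names a child $s$, and loses if there is none. The next position is $s$ with the cell containing $\ell_s$.

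Challenger wins an infinite play exactly when its branch lies in $\Psi$. After finished plays are padded with dummy moves, the winning set is Borel. So one player has a winning strategy.

*Case 1: Builder has a winning strategy.* Under this strategy, each node is reached by at most one partial play. Let $S$ consist of the reached nodes whose cell misses $K_t$. Let $\ell_t$ be the label named for $t$ at its parent, with $\ell_o=\alpha$. For $t\in S$, let $\hat\ell_t$ be the label that Builder names in the cell. For other reached nodes, take $\hat\ell_t\in E\cap K_t$.

This is a scheme of value $\alpha$, and no branch in $S$ belongs to $\Psi$. Lemma 3.5 gives (12).

*Case 2: Challenger has a winning strategy.* We select finite sets $\Pi_t$ of partial plays that follow this strategy and end at $t$. Let $\Pi_o$ contain only the initial position. For a child $s$ of $t$, consider all one-round extensions of plays in $\Pi_t$ that follow the strategy and end at $s$. For each cell reached in this way, put one such extension in $\Pi_s$.

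Let $S=\{t:\Pi_t\ne\emptyset\}$, and let $Q_t$ be the union of the final cells of the plays in $\Pi_t$. Then:

(a) $\alpha\in Q_o$, and $Q_t\cap K_t=\emptyset$ for every $t$;

(b) if a label in $Q_t$ is composed from labels $\ell_s$, then $\ell_s\in Q_s$ for some child $s$;

(c) every branch contained in $S$ belongs to $\Psi$.

Property (a) holds because the strategy wins. For (b), let Builder make the corresponding move. For (c), apply König's lemma to the finite nonempty sets $\Pi_t$ along the branch. It yields an infinite play along that branch which follows the strategy.

We now construct convex sets $Z_t$. For $t\notin S$, keep $Z_t=L_t$ throughout. For $t\in S$, start with $Z_t=K_t$. Simultaneously replace each of these sets by the set of labels composed from the current sets of its children. Repeat transfinitely, taking unions at limit ordinals.

By Lemma 3.3, the sets increase and stay between $K_t$ and $L_t$. They remain convex, and by (a) and (b) they remain disjoint from $Q_t$. They eventually stabilize. At that point, for each $t\in S$, the set $Z_t$ is exactly the set composed from the sets $Z_s$.

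The set $Z_o\subseteq\mathbb R$ is closed upward and omits $\alpha$. Hence $\gamma-\alpha\in Z_o^\circ$. Starting from $\ell'_o=\gamma-\alpha$, we build a dual scheme on $S$ with $\ell'_t\in Z_t^\circ$. If $t\in S$, Lemma 3.4 supplies $\hat\ell'_t$ within $\varepsilon_t$ of $\ell'_t$ and composed from labels $\ell'_s\in Z_s^\circ$. If $t\notin S$, then $\ell'_t\in L_t^\circ=K'_t$, and we take $\hat\ell'_t=\ell'_t$.

By (c) and the hypothesis of the theorem, no branch in $S$ is dominated by a variable. The dual version of Lemma 3.5 therefore applies. The resulting $y$ lies in $F'_T$ by (c), which proves (13).

*Conclusion.* Let $g_P=\inf_{F_T}\Gamma(\cdot,\bar y)$ and $g_D=\inf_{F'_T}\Gamma(\bar x,\cdot)$. Both lie in $[0,\gamma]$. If $g_P+g_D>\gamma$, choose $\alpha$ with $\gamma-g_D<\alpha<g_P$. Both (12) and (13) then fail for small $\varepsilon$, a contradiction.

So $g_P+g_D\le\gamma$, and (4) gives $\inf_{F_T}c\cdot x\le\sup_{F'_T}b\cdot y$. Both assertions of the theorem now follow from Theorem 2.3. ∎

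## 4 Characterization of block patterns

A *ray* is a one-way infinite path. Consider a bipartite graph whose sides are called constraints and variables. A *double fan* in it consists of a ray $R$, a constraint $i^*$ and a variable $j^*$ outside $R$, and infinitely many paths to $R$ from each of $i^*$ and $j^*$. Each path meets $R$ only in its last node, called its *foot*. The paths are pairwise disjoint, except that paths with the same starting node share that node.

A graph has no double fan if it is a forest, if it has no ray, or if all nodes on one side have finite degree.

**Lemma 4.1.** *A graph has a ray if and only if it has nonempty connected node sets $D_1\supseteq D_2\supseteq\cdots$ with empty intersection. It has a double fan if and only if these sets can be chosen so that each contains a neighbor of a fixed constraint $i^*$ and a neighbor of a fixed variable $j^*$.*

*Proof.* Given a ray, take its tails. Given a double fan, add to each tail the paths ending in it, without their starting nodes.

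Conversely, choose $v_n\in D_n$ and a path in $D_n$ from $v_n$ to $v_{n+1}$. Each node lies on only finitely many of these paths. Their union is thus infinite, connected and locally finite, so it contains a ray $R$. Every $D_n$ contains a tail of $R$.

For the second assertion, shorten $R$ so that it avoids $i^*$ and $j^*$. Choose paths from these two nodes alternately. At each step, take $D_n$ disjoint from both nodes and from all earlier paths. Join a neighbor of the required node to $R$ by a shortest path within $D_n$. ∎

**Corollary 4.2.** *If there is a Slater pair and $G(A)$ has no double fan, then there is a natural pair with $V(P)=V(D)$. Its spaces contain the Slater pair and all finitely supported sequences.*

*Proof.* We use a variant of the normal spanning tree construction [5]. Let $o$ be the least node and $C_o=N$. Given $C_t$, let the children of $t$ be the least nodes of the connected components of $C_t\setminus\{t\}$. These components are the sets $C_s$.

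Every node is reached, because the least nodes strictly increase. Adjacent nodes stay in the same set until one of them is removed, so the result is an elimination tree. Along a branch, the sets $C_t$ with $t\ne o$ are connected and decrease to the empty set. By Lemma 4.1, no branch is dominated by both a constraint and a variable. Apply Theorems 2.3 and 3.2. ∎

A *block pattern* is a countable bipartite graph $H$ with nonempty constraint and variable sides. A program *conforms* to $H$ if some finite-to-one map $\pi$ from $N$ onto the nodes of $H$ preserves sides and sends edges of $G(A)$ to edges of $H$. The fibers of $\pi$ are the *blocks*. For example, staircase programs conform to a ray.

**Theorem 4.3. Characterization:** *Fix a block pattern $H$, and consider all programs that conform to $H$ and have a Slater pair.*

*(a) All of them satisfy $V_0(P)=V_0(D)$ if and only if $H$ has no ray.*

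*(b) The following statements are equivalent.*

1. *$H$ has no double fan.*
2. *Each of these programs has a natural pair with $V(P)=V(D)$.*
3. *Each of these programs satisfies $V_0(P)\le V_0(D)$.*

*If $H$ has a double fan, then one of these programs has matrix entries in $\{0,\pm1\}$, blocks of size at most two, $V_0(P)\ge2$ and $V_0(D)\le1$.*

*Proof.* Applying $\pi$ to the sets in Lemma 4.1 shows that a ray or double fan in $G(A)$ yields one in $H$. In the examples below, unused nodes of $H$ receive zero rows or columns, with $b_i=-1$, $c_j=1$ and summable positive Slater coordinates. This affects neither value.

*Part (a).* If $H$ has no ray, the tree of Corollary 4.2 has no branches. That corollary and (1) give $V_0(P)\le V_0(D)$. For feasible $x\in X_0$ and $y\in Y_0$, apply Lemma 2.2 with $h=x$ and $k=y$. Here $e_i\ge b_iy_i$ and $e_j\ge-c_jx_j$, so the lemma applies and gives $0\ge b\cdot y-c\cdot x$.

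If $H$ has a ray, place on it the following variant of [7, Example 2.4]:
$$\inf\sum_n4^{-n}x_n:\qquad x_1\ge1,\quad x_{n+1}-x_n\ge0 .$$
A Slater pair is $\bar x_n=2^n$, $\bar y_n=4^{-n-1}$. The primal value is $1/3$. Every nonnegative constant sequence is dual feasible, so $V_0(D)=\infty$.

*Part (b).* Statement 1 implies statement 2 by Corollary 4.2, and statement 2 implies statement 3 by (1). It remains to prove the last assertion of the theorem.

Take a double fan in $H$. Discard paths so that no two feet are consecutive on $R$, keeping infinitely many of each kind. We want the paths from $i^*$ to end at constraints and those from $j^*$ to end at variables. If a foot $v$ is on the wrong side, add a twin of $v$ to its block. Reroute the path through this twin to the successor of $v$ on $R$. After shortening $R$ and discarding finitely many paths, we may also assume that $R$ starts at a constraint $i_0$ that is not a foot.

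Deleting $i^*$ and $j^*$ from the fan leaves a tree, which we root at $i_0$. For the rest of the proof, children, the parent $t^-$ and the depth $|t|$ refer to this tree. Its leaves are the set $J^*$ of neighbors of $i^*$ and the set $I^*$ of neighbors of $j^*$. Each node has at most two children, and there are at most $n+1$ nodes of depth $n$.

Minimize $x_{j^*}+\sum_{j\in J^*}x_j$ over $x\ge0$ subject to
$$\begin{aligned}
-x_j&\ge-2&&\text{for the child $j$ of }i_0,\\
x_{i^-}-\sum_{j:\,j^-=i}x_j&\ge0&&\text{for each non-leaf constraint $i\ne i_0$ of the tree},\\
x_{i^-}+x_{j^*}&\ge2&&\text{for }i\in I^*,\\
\sum_{j\in J^*}x_j&\ge1&&\text{(the constraint $i^*$).}
\end{aligned}$$
The dual maximizes $y_{i^*}+2\sum_{i\in I^*}y_i-2y_{i_0}$ over $y\ge0$ subject to
$$\sum_{i:\,i^-=j}y_i\le y_{j^-}\ \ (j\text{ a non-leaf of the tree}),\qquad y_{i^*}\le1+y_{j^-}\ \ (j\in J^*),\qquad\sum_{i\in I^*}y_i\le1 .$$

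Feasible $x$ and $y$ are nonincreasing away from the root. Let $x_\infty$ and $y_\infty$ be their limits along $R$.

At each foot of a path from $i^*$, the value of $x$ along $R$ drops by at least its value at the corresponding leaf. Hence $x_\infty\le2-\sum_{J^*}x_j\le1$. For $i\in I^*$, the value $x_{i^-}$ is at most the value at the corresponding foot. So $x_{j^*}\ge2-x_\infty\ge1$, and $V_0(P)\ge2$.

In the same way, $\sum_{I^*}y_i\le y_{i_0}-y_\infty$ and $y_{i^*}\le1+y_\infty$. The dual objective is at most $1-y_\infty$, so $V_0(D)\le1$.

Finally, we give a Slater pair. On the tree, put $\bar x_j=4^{-|j|}$ and $\bar y_i=4^{-|i|}$. Add $3/2$ to $\bar x$ along the path from $i_0$ to one fixed leaf in $J^*$. Put $\bar x_{j^*}=3$ and $\bar y_{i^*}=1/2$.

These sequences are summable and the data are bounded, so S1 holds. Every inequality is strict; for the last dual inequality, $\sum_{I^*}\bar y_i\le\sum_{n\ge1}16^{-n}$. Now compare each slack with the corresponding sum of absolute values in S2. The ratio is at least $1/5$ at the leaves, and at least $7/9$ at all but finitely many other nodes. Thus S2 holds. ∎

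Blocks of size two were used only to move feet to the correct side. When the feet are already there, blocks of size one suffice. We do not settle the remaining case when all blocks are required to have size one.

## 5 Application to dense matrices

A dense matrix contains double fans, but small entries can be neglected. Given a Slater pair and $\tau>0$, let $A^\tau$ retain the entries with $|a_{ij}|>\tau\bar p_i\bar d_j$ and replace the others by zero.

**Theorem 5.1. Gap Bound:** *Suppose that there is a Slater pair and that $G(A^\tau)$ has no double fan. Then*
$$\inf_{x\in F}c\cdot x-\sup_{y\in F'}b\cdot y\le8\tau\gamma^2 .$$
*Consequently, if a program with a Slater pair has $\Delta=V_0(P)-V_0(D)>0$, then $G(A^\tau)$ contains a double fan for every $\tau<\Delta/(8\gamma^2)$.*

*Proof.* Consider the program with matrix $A^\tau$ and data
$$b^\tau_i=(A^\tau\bar x)_i-\bar p_i,\qquad c_j^\tau=((A^\tau)^T\bar y)_j+\bar d_j .$$
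It has the same Slater pair and the same $\bar p,\bar d,\gamma$. Denote its functions by $p^\tau$ and $\Gamma^\tau$. By the proofs of Corollary 4.2 and Theorem 3.2, for each $\varepsilon>0$ it has feasible solutions $\bar x+h$ and $\bar y+k$ with
$$\Gamma^\tau(\bar x+h,\bar y)+\Gamma^\tau(\bar x,\bar y+k)\le\gamma+\varepsilon .$$
In particular, $\sum_j\bar d_j|h_j|\le2\gamma+\varepsilon$. With $\sigma=\tau(2\gamma+\varepsilon)$, this gives
$$\sum_j|a_{ij}-a^\tau_{ij}||h_j|\le\sigma\bar p_i .$$
Thus $x=\bar x+h/(1+\sigma)$ satisfies
$$p^\tau(\bar x+h)\le(1+\sigma)p(x)\le p^\tau(\bar x+h)+2\sigma\bar p .$$
So $x\in F$ and $\Gamma(x,\bar y)\le\Gamma^\tau(\bar x+h,\bar y)+2\sigma\gamma$. Construct $y\in F'$ dually. By (4), $c\cdot x-b\cdot y\le\varepsilon+4\sigma\gamma$. Let $\varepsilon\to0$. The last assertion follows because $F\subseteq X_0$ and $F'\subseteq Y_0$. ∎

In particular, if no $G(A^\tau)$ has a double fan, then every natural pair containing $F$ and $F'$ has a zero gap. This holds even when $A$ has no zero entries.

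## 6 Application to multistage stochastic programs

Singular multipliers already arise in two-stage stochastic programming [19]. Consider a scenario tree with a finite or infinite horizon, in which each history has at most countably many successors. Attach a finite nonempty set of variables and inequality constraints to each history. A constraint may involve variables attached to its own history, to earlier histories on the same path, and to continuations of its history. This allows history dependence and conditional expectation constraints. Rows and columns can then both have infinitely many nonzero entries.

**Corollary 6.1.** *Suppose that such a program has a Slater pair and satisfies at least one of the following conditions.*

**M1.** *Each constraint involves variables from only finitely many stages.*

**M2.** *Each variable appears in constraints from only finitely many stages.*

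*Then it has a natural pair with a zero duality gap. If the horizon is finite, then $V_0(P)=V_0(D)$.*

*Proof.* Replace each history by a path listing its variables and constraints. Attach the paths of its successors to the last node of this path. The result is an elimination tree.

Along a branch, the earliest stage represented in $C_t$ tends to infinity. So no constraint dominates a branch under M1, and no variable does under M2. Theorems 2.3 and 3.2 apply. With a finite horizon there are no branches, and the argument for Theorem 4.3(a) gives the last claim. ∎

Neither bounded decisions nor relatively complete recourse is assumed. Under M1, the set $\Psi$ is empty and $F_T=F$. The infimal cost over $F$ is then approached by feasible prices that differ from $\bar y$ only before a stopping time that is finite on every scenario.

The requirement that M1 or M2 hold cannot be dropped. Example 3.1 has a single scenario, one constraint violating M1, and one variable violating M2, and its gap survives every choice of spaces.
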